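# How Much Memory Do Presumed Trajectories Need in Distributed Model Predictive Control?

Claude

*Autonomous unpublished manuscript*

**Abstract**—In the distributed model predictive control (DMPC) scheme of Liu and Ozguner, each subsystem announces its shifted previous plan and re-optimizes within a compatibility radius of it. This note asks how much must be remembered when that radius is multiplied by $\Gamma$. The setting is theirs: identical linear dynamics of dimension $n$, polytopic constraints, quadratic costs, horizon $N$, and an undirected graph. For $\Gamma\le1$, a presumed trajectory computed from the subsystem's current state alone brings the network to the switching set. For every finite $\Gamma$, $\lceil n(N-1)\log_2(1+8N\Gamma)\rceil$ further bits suffice. The main result is a lower bound. For $\Gamma\ge100$, large $N$ and $n\ge100N^2$, we construct two subsystems on which every rule needs $\Omega(nN\log\min\{\Gamma,N\})$ bits. For memoryless rules that must work on all instances, the original radius is therefore optimal within a factor of 100.

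## I. Introduction

Vehicle platoons and formations consist of subsystems whose dynamics are independent and whose objectives are coupled. If such a network exchanges data only once per control step, each controller has to optimize against presumed trajectories of its neighbors.

Dunbar and Murray [2] take the shifted previous plan as the presumed trajectory and add a compatibility constraint that keeps the new plan near it. Liu and Ozguner [1] give an explicit compatibility radius that does not depend on the dynamics or the weights, and switch to decoupled MPC near the origin. Recent schemes adapt the radius online but still center it on the shifted plan [3]. Keviczky, Borrelli and Balas [4] instead predict neighbors from current states, and obtain stability when the prediction mismatch is small enough. Plans have also been compressed by neural networks, with practical stability under small-gain conditions [5] or with experimental support [6]. To our knowledge, no lower bound is known on the information that a presumed trajectory must carry. Data-rate theorems [7] do not supply one, since each subsystem measures its own state exactly.

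Liu and Ozguner consider presumed trajectories determined by the current state alone [1, Sec. III-A]. They set these aside because the optimal cost need not decrease, and enforcing a decrease could make the scheme much more conservative. This note quantifies that trade-off. Let $b^*$ be the worst-case number of bits that a subsystem needs, beyond its own state, when the radius of [1] is multiplied by $\Gamma$. Under the assumptions of [1], we prove

$$
\begin{aligned}
b^*&=0 &&\text{if } 0<\Gamma\le1,\\
b^*&\le\lceil n(N-1)\log_2(1+8N\Gamma)\rceil &&\text{if } 0<\Gamma<\infty,\\
b^*&> c_0\,nN\log_2\min\{\Gamma,N\} &&\text{if } 100\le\Gamma\le\infty,\ N\ge N_0,\ n\ge100N^2,
\end{aligned}
$$

where $c_0>0$ and $N_0$ are absolute constants. At the original radius, the link to the previous plan can thus be dropped. At a constant multiple of it, the number of bits needed is at least proportional to the size of a whole trajectory, even if those bits are computed from the entire network.

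Section II states the scheme. Section III proves the two upper bounds. Section IV constructs the example and proves the lower bound. Section V concludes.

### Notations

We write $\|\cdot\|$ for the Euclidean norm, $\|x\|_P^2=x^TPx$, $a_+=\max\{a,0\}$, and $L=N-1\ge1$.

## II. Preliminaries

### A. Subsystems and Plans

There are $M\ge2$ subsystems $x^i_{t+1}=Ax^i_t+Bu^i_t$ with $x_t^i\in\mathbb R^n$, where $(A,B)$ is controllable and $B$ has full column rank. They are the vertices of a connected undirected graph with neighbor sets $\mathcal N^i$ and degrees $\nu_i$. An *instance* consists of these data and of sets and weights satisfying the conditions of [1].

**Assumption 1.** The sets $\mathcal U^i$ and $\mathcal X_f^i\subseteq\mathcal X^i$ are polytopes with the origin in their interior. Also $Q,R,P,P_e\succ0$ and $q_e>0$. For some $K$, with $A_K=A+BK$, we have $A_K\mathcal X_f^i\subseteq\mathcal X_f^i$, $K\mathcal X_f^i\subseteq\mathcal U^i$, and

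$$A_K^TPA_K+Q+K^TRK\preceq P,\qquad A_K^TP_eA_K+q_eI\prec P_e.$$

Let $\rho$ be the largest norm of a point of $\bigcup_i\mathcal X^i$. A *plan* from $x$ is a trajectory $z=(x_0,\dots,x_N;u_0,\dots,u_L)$ with $x_0=x$, $x_k\in\mathcal X^i$, $u_k\in\mathcal U^i$ and $x_N\in\mathcal X_f^i$. Let $\mathcal X_0^i$ be the set of states that have a plan, and put

$$F(z)=\sum_{k=0}^{L}\big(\|x_k\|_Q^2+\|u_k\|_R^2\big)+\|x_N\|_P^2 .$$

The shift $Sz$ drops the first step and appends the input $Kx_N$. It is a plan from $x_1$, and $F(Sz)\le F(z)-\|x_0\|_Q^2$.

### B. DMPC with General Presumed Trajectories

**Algorithm 1.** At $t=0$, each subsystem minimizes $F$ over its plans and applies the first input. At each $t\ge1$, subsystem $i$ proceeds as follows.

1. It announces a presumed plan $\hat z^i_t$ from $x^i_t$.
2. It finds the plan $z_t^i$ from $x_t^i$ that minimizes
$$J=F(z)+\sum_{j\in\mathcal N^i}\Big(q_e\sum_{k=0}^L\|x_k-\hat x^j_{k,t}\|^2+\|x_N-\hat x^j_{N,t}\|^2_{P_e}\Big)$$
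subject to $x_N=\hat x^i_{N,t}$ and
$$\|x_k-\hat x^i_{k,t}\|\le\eta_t^i:=\Gamma\min_{j\in\mathcal N^i}\frac{\|x^i_{t-1}-x^j_{t-1}\|^2}{4L\rho},\qquad 1\le k\le L.\tag{1}$$
3. It applies the first input of $z^i_t$.

Once $x^i_t\in\mathcal X^i_f$ for all $i$, the network switches to decoupled MPC.

For $\Gamma=\infty$, constraint (1) is omitted. The choice $\Gamma=1$, $\hat z_t^i=Sz^i_{t-1}$ is Algorithm 2 of [1].

**Definition 1.** A *$b$-bit rule* sets $\hat z^i_t=\psi^i(x^i_t,\mu^i_t)$ with $\mu^i_t\in\{1,\dots,2^b\}$, where $\psi^i(x,\mu)$ is a plan from $x$. The maps $\psi^i$ are arbitrary and may depend on the whole instance. The values $\mu_t^i$ may be produced by any causal procedure. A rule *succeeds* if every run from $\prod_i\mathcal X_0^i$ reaches the switch. We write $b^*(n,N,\Gamma)$ for the least $b$ such that every instance has a successful $b$-bit rule.

The local problems are always feasible, since $\hat z_t^i$ satisfies their constraints.

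## III. Sufficient Memory

It is enough to show that runs with the switch disabled tend to zero. Put $\Delta^i_k=x^i_{k,t}-\hat x^i_{k,t}$, and omit $t$ where it is clear.

**Lemma 1.** For every rule and every $t\ge1$,

$$F(z^i)-F(\hat z^i)\le2q_e\sum_{j\in\mathcal N^i}\sum_{k=1}^L\langle\hat x_k^j-x_k^i,\Delta_k^i\rangle.\tag{2}$$

*Proof.* The feasible set is convex and contains $\hat z^i$, so $\nabla J(z^i)\cdot(z^i-\hat z^i)\le0$. Now use the convexity of $F$ and $\Delta_0^i=\Delta_N^i=0$. ∎

### A. No Memory at the Original Radius

We use stage weights that increase along the horizon, a known device in centralized MPC [8]. Let $\omega_k=N/(N-k)$.

**Theorem 1.** Let Assumption 1 hold and let $\Gamma\le1$. The 0-bit rule that announces the plan from $x_t^i$ minimizing

$$W^i(z)=F(z)+\nu_i\Big(q_e\sum_{k=1}^L\omega_k\|x_k\|^2+N\|x_N\|_{P_e}^2\Big)$$

succeeds.

*Proof.* On arrays $v=(v^i)$, use the inner product $\sum_i\nu_i\langle v^i,w^i\rangle$ and its norm $|\cdot|$. The neighbor average $(Tv)^i=\nu_i^{-1}\sum_{j\in\mathcal N^i}v^j$ satisfies $|Tv|\le|v|$.

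Let $V_t=\sum_iW^i(\hat z^i_t)$. We have $V_{t+1}\le\sum_iW^i(Sz_t^i)$. Hence Assumption 1, the terminal equality and (2) give

$$\frac{V_{t+1}-V_t}{q_e}\le-|x_{t+1}|^2+\sum_{k=1}^L\Big(\omega_{k-1}|x_k|^2-\omega_k|\hat x_k|^2+2\langle T\hat x_k-x_k,\Delta_k\rangle\Big).$$

Put $p=\omega_{k-1}\ge1$, and note that $p^2/(\omega_k-p)=N-p$. Since $x_k=\hat x_k+\Delta_k$, the $k$th summand is at most

$$-(\omega_k-p)|\hat x_k|^2+2p|\hat x_k||\Delta_k|+(p-2)|\Delta_k|^2\le(L-1)|\Delta_k|^2.$$

Distances between states are at most $2\rho$, so (1) gives $\|\Delta^i_k\|\le\min_j\|x^i_{t-1}-x^j_{t-1}\|/(2L)$. It follows that $|\Delta_k|\le|x_{t-1}|/L$, and therefore

$$V_{t+1}-V_t\le-q_e|x_{t+1}|^2+q_e(1-1/L)|x_{t-1}|^2 .$$

Summing over $t$ shows that $\sum_t|x_t|^2<\infty$. ∎

**Remark 1.** This rule is a quadratic program. The proof does not need the optimal value of $J$ to decrease, so no constraint has to be added to those of [1].

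### B. Finite Memory at Any Finite Radius

**Theorem 2.** Under Assumption 1, $b^*(n,N,\Gamma)\le\lceil nL\log_2(1+8N\Gamma)\rceil$ for $0<\Gamma<\infty$.

*Proof.* Let $\lambda=2\rho/(N\Gamma)$ and $\delta=\lambda/8$. The ball of radius $\rho$ has a $\delta$-net with at most $(1+8N\Gamma)^n$ points. The subsystem stores net points within $\delta$ of the states $1,\dots,L$ of $Sz^i_{t-1}$. Among the plans from $x_t^i$ that pass within $\delta$ of these points, it announces a minimizer of

$$W^i(z)=F(z)+2\nu_i\|x_N\|^2_{P_e}+\lambda q_e\nu_i\sum_{k\ge1}k\|x_k\|,$$

where $x_k=A_K^{k-N}x_N$ for $k>N$. The plan $Sz^i_{t-1}$ is one of the candidates.

With $\{i,j\}$ ranging over the edges, define

$$\Phi(z)=\sum_iW^i(z^i)+q_e\sum_{\{i,j\}}\sum_{k=1}^L\|x^i_k-x^j_k\|^2,$$

$$Y(z)=\sum_i\nu_i\sum_{k=1}^N\|x_k^i\|,\qquad E_t=\sum_{\{i,j\}}\|x^i_t-x^j_t\|^2.$$

By (1), $\sum_i\nu_i\sum_k\|\Delta_k^i\|\le E_{t-1}/(\lambda N)$. We follow $\Phi$ through one step.

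*Optimization.* We use the classical descent argument for the block Jacobi iteration. For each edge and each $k$,

$$\|x^i-x^j\|^2-\|\hat x^i-\hat x^j\|^2+2\langle\hat x^j-x^i,\Delta^i\rangle+2\langle\hat x^i-x^j,\Delta^j\rangle=-\|\Delta^i+\Delta^j\|^2 .$$

By (2), the quadratic terms of $\Phi$ do not increase in total. Thus

$$\Phi(z_t)-\Phi(\hat z_t)\le q_e(L/N)E_{t-1}.$$

*Shift.* The terminal weights pay for the new edge terms $q_e\|x_N^i-x_N^j\|^2$. Thus

$$\Phi(Sz_t)-\Phi(z_t)\le-\sum_i\|x_t^i\|_Q^2-q_eE_{t+1}-\lambda q_eY(z_t).$$

*Reconstruction.* No $W^i$ increases, and each difference $x_k^i-x_k^j$ with $k\le L$ moves by at most $4\delta$. Thus

$$\Phi(\hat z_{t+1})-\Phi(Sz_t)\le4\delta q_e\big(Y(z_t)+Y(\hat z_{t+1})\big)\le\frac{\lambda q_e}2\big(Y(z_t)+Y(z_{t+1})\big)+\frac{q_eE_t}{2N}.$$

Add the three estimates and sum over $t$. Since $Y$ and $E_t$ are bounded and $L/N+1/(2N)\le1$, we obtain $\sum_{t,i}\|x_t^i\|_Q^2<\infty$. ∎

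## IV. An Example That Needs Long Memory

The example has two subsystems. At each step, either one can *go* to the origin or *wait* for one step. Each carries a secret sequence of unit vectors, which its plan displays. Each is rewarded for planning an answer that matches its partner's secret.

For finite $\Gamma$, the run has three phases. In phase 1 the state contains nothing about the partner's secret, so the rule must guess, and (1) holds the answer near the guess. In phase 2 a poor answer can be improved only by waiting. In phase 0 the state forgets what it has learned.

Throughout, $\Gamma\ge100$, $L\ge10^4$ and $n\ge100N^2$. Put

$$g=\min\{\Gamma,\sqrt L\},\qquad r=50/g\le1/2,\qquad\sigma=\frac{g}{5L}=\frac{10}{rL}.$$

A small $\varepsilon>0$ is chosen last. Constants in $O(\cdot)$ may depend on $n,N,\Gamma$, but not on $\varepsilon$, the rule, the time or the state. Terms $o(1)$ vanish as $N\to\infty$, uniformly in $n$ and $\Gamma$.

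### A. Construction

Let $D=3L(1+5L)$ and $m=\lfloor n/2\rfloor-D-2\ge n/3$. Let $\mathbb S=-\mathbb S$ be a finite $r/10$-net of the unit sphere of $\mathbb R^m$. Let $\ell$ map $\mathbb S$ bijectively to the vertices of a regular polygon $\Lambda$ inscribed in the unit circle. We call $\ell(u)$ the *label* of $u$ and write $\tilde u=(u,\ell(u))$.

Choose $H$ so that $H(2-\|\ell(u)+\ell(u')\|)\ge4$ for $u\ne u'$. For $\kappa\in\Lambda$ and $|s|\le1$, consider the conditions

$$w\in\operatorname{conv}\mathbb S,\qquad|\langle u,w\rangle-s|\le H\big(1-\langle\ell(u),\kappa\rangle\big)\quad\text{for all }u\in\mathbb S.\tag{3}$$

The left side is at most 2, and the right side is below 2 for at most one $u$. So at most one inequality is restrictive, and $w=su$ satisfies it. None is restrictive if $\kappa=0$.

**Modes and outputs.** A *register* is a point $\pi=(\lambda_l,\kappa_l,s_l)_{l=1}^L$ of $(\Lambda\times\Lambda\times[-1,1])^L$. A *mode* $(q,l)$ has a phase $q\in\{0,1,2\}$ and a position $1\le l\le L$. An *output* $y=(y^d,y^a,y^c)\in\mathbb R^{m+2}\times\mathbb R^m\times\mathbb R^2$ consists of a display, an answer and a copied label.

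For finite $\Gamma$, let $a_j=\chi_j(N-j)_+/L$, where $\chi_j=\Gamma^{-1/2}$ if $j\equiv1\pmod3$ and $\chi_j=1$ otherwise. An output is admissible for $(q,l,\pi)$ if, with $j=q+l$:

- $y^d=a_j(v,\lambda_l)$ for some $v$ with $(v,\lambda_l)\in\operatorname{conv}\{\tilde u:u\in\mathbb S\}$;
- $(y^a,y^c)=0$ when $j\le2$;
- $(y^a,y^c)=(\sigma w,\kappa_l)$ when $j\ge3$, where $w$ satisfies (3) for $(\kappa_l,s_l)$.

An *update* $\pi\to\pi'$ rotates the first labels, so that $\lambda'_l=\lambda_{l+1}$ cyclically. Its effect on the other entries depends on the phase:

- in phase 0, $(\kappa',s')=0$;
- in phase 1, $(\kappa',s')$ is arbitrary;
- in phase 2, $\kappa'_l=\kappa_{l+1}$ and $s'_l\le s_{l+1}+r$ for $l<L$.

For $\Gamma=\infty$, use the phase-0 update in all phases. The outputs are then $y^d=a_l(v,\lambda_l)$ with $v$ as above, $y^a\in\sigma_l\operatorname{conv}\mathbb S$ and $y^c=0$, where

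$$a_l=\min\{l,N-l\}/L,\qquad\sigma_l=\big(\min\{l-1,\lfloor L/2\rfloor-l\}\big)_+/L.\tag{4}$$

**A linear realization.** We convexify by homogenization, as in disjunctive programming [9] and graphs of convex sets [10]. Split $\mathbb R^D$ into one block per mode. Let $[q,l,\pi]$ have $(1,\pi)$ in block $(q,l)$ and zeros elsewhere. Let $\operatorname{wt}_{q,l}(h)$ be the first entry of that block of $h$. Write $\operatorname{wt}(h)$ for the sum of these entries, and $\operatorname{wt}^-(h)$ for their sum over $l<L$.

A *move* is a vector $(y,h',-h)$ of one of three kinds:

- *advance:* $h=[q,l,\pi]$ and $h'=[q,l+1,\pi]$, with $l<L$;
- *wait:* $h=[q,1,\pi]$ and $h'=[q+1\bmod3,1,\pi']$, with $\pi\to\pi'$ a phase-$q$ update;
- *exit:* $h=[q,L,\pi]$, $h'=0$ and $y=0$.

In the first two kinds, $y$ must be admissible for $h'$. The moves generate a polyhedral cone $\mathcal C$, on which $\operatorname{wt}(h')=\operatorname{wt}^-(h)$.

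The state is $\xi=(y,h,e)$ with $h,e\in\mathbb R^D$, and the dynamics are $\xi^+=A\xi+u$ with $A\xi=(0,0,h)$. Fix a polytope $\mathcal Y$ lying between the centered balls of radii $3/2$ and $7/4$, and set

$$
\begin{aligned}
\mathcal U&=\{c+d:\ c=(y,h',-h)\in\mathcal C,\ \operatorname{wt}(h)\le2,\ \|d\|_\infty\le\varepsilon(1-\operatorname{wt}(h'))\},\\
\mathcal X&=\{\xi:\ (y^d,y^a)\in\mathcal Y,\ \|(y^c,h)\|_\infty\le1,\ \|e\|_\infty\le\varepsilon(1-\operatorname{wt}(h))\},\\
\mathcal X_f&=\{\xi:\ \|\xi\|_\infty\le\varepsilon/4\}.
\end{aligned}
$$

The two subsystems are this system in the coordinates

$$x^1=\big(y^d,\ (y^a,\varepsilon y^c),\ \varepsilon h,\ \varepsilon e\big),\qquad x^2=\big((y^a,\varepsilon y^c),\ y^d,\ \varepsilon h,\ \varepsilon e\big),$$

with inputs transformed in the same way. For odd $n$, append a zero entry to every output and bound that coordinate by $1/4$ in $\mathcal X$. Both coordinate changes commute with $A$, so the subsystems share $A$ and $B=I$. Also $3/2\le\rho\le2$.

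Finally, let $f=3\operatorname{wt}_{0,3}+2\operatorname{wt}_{1,2}+\operatorname{wt}_{2,1}$ and choose

$$\|x\|_Q^2=\varepsilon\|x\|^2+f(h)^2/L,\quad R=\varepsilon I,\quad K=-A,\quad P=Q+A^TRA,\quad q_e=1,\quad P_e=2I.$$

Since $A_K=0$, Assumption 1 holds for small $\varepsilon$.

### B. Plans and Flows

A *loop state* is $\xi_0=(y,[q,1,\pi],0)$ with $y$ admissible. A *flow* from it is a sequence $\xi_k=(y_k,h_k,0)$, $1\le k\le L$, with $(y_k,h_k,-h_{k-1})\in\mathcal C$. Flows satisfy the state and input constraints.

The moves between two given modes form a convex set, so a flow splits into three branches:

- the *go* branch, of weight $\alpha$, advances at once and exits at step $L$;
- the *wait* branch, of weight $\beta$, waits once and is at position $k$ at step $k$;
- the *late* branch, of weight $\gamma=1-\alpha-\beta$, waits at least twice.

The first two each carry a single register. At step 1 the last two share a mode, whose register is the weighted average of theirs.

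We use Hoffman's bound [11]: for a fixed matrix $G$, the distance from a point $v$ to a nonempty set $\{v':Gv'\le p\}$ is at most $\|(Gv-p)_+\|$ times a constant depending only on $G$.

**Lemma 2.** Every loop state has a plan. Every plan $z$ from a loop state has the following properties.

(a) There is a flow $\phi$ with $\gamma=O(\varepsilon)$ that equals $z$ at steps $1,\dots,L-1$ and is within $O(\alpha\varepsilon)$ of $z$ at step $L$.

(b) Let $\phi'$ be a flow from the same state, with go weight zero and the same late branch as $\phi$ from step 2 on. Then some plan with the terminal state of $z$ is within $O(\alpha\varepsilon)$ of $\phi'$ at steps $1,\dots,L$.

*Proof.* A flow with $\beta=1$ exists. It can be completed to any $\xi_N\in\mathcal X_f$ by its exit move and $d=\xi_N$. This leaves a margin of $3\varepsilon/4$ in the bound on $d$.

(a) Write $u_k=c+d$ with $c=(y,h',-h)$, and put $\tau=1-\operatorname{wt}(h')\ge0$. Then $\xi_{k+1}=(y,h',h_k-h)+d$. The constraints give $d=O(\varepsilon\tau)$ and $h_k-h=O(\varepsilon\tau)$. Hence

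$$\tau=1-\operatorname{wt}^-(h_k)+O(\varepsilon\tau).$$

For $k\le L-2$, induction gives $\operatorname{wt}^-(h_k)=1$, so $\tau=0$ and the step is a step of a flow. For $k=L-1$ we get $\tau=O(\alpha)$. By Hoffman's bound, within $O(\alpha\varepsilon)$ of $c$ there is an element of $\mathcal C$ with last component $-h_{L-1}$. It completes $\phi$. For $k=L$, the terminal constraint gives $\tau=1-O(\varepsilon)$, so $\gamma=O(\varepsilon)$.

(b) Let $u_L=c+d$. Replace the exit moves in $c$ by the weighted exit move of the wait branch of $\phi'$. Choose $d'$ so that $\phi'$ then ends at $\xi_N$. On the $e$-entries of position $L$, the vector $d'$ equals $\xi_N$. Elsewhere $d'=d+O(\alpha\varepsilon)$. So $d'$ exceeds its bound by at most $C\alpha\varepsilon$, with $C=O(1)$.

By Hoffman's bound, some flow $\phi''$ with $\beta=1$ lies within $O(\varepsilon)$ of $\phi'$. Complete it to $\xi_N$ as above. Mix the two completed sequences, giving $\phi''$ the weight $\min\{1,2C\alpha\}$. The margin absorbs the excess, so the mixture is the required plan. ∎

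### C. Choice of the Initial State

A *secret* is an $L$-periodic sequence $(v_t)$ in $\mathbb S$. A loop state *carries* it at time $t$ if its phase is $t\bmod3$ and $\lambda_l=\ell(v_{t+l-1})$ for all $l$. The state is *blank* if, in addition, $\kappa,s,y^a,y^c$ all vanish. A blank state is determined by the subsystem's own secret and by $t\bmod3L$.

For either subsystem, let $v$ be its own secret and $v'$ its partner's. A step $k\in\{1,\dots,L\}$ of a plan at time $t$ is a *hit* if

$$\langle v'_{t+k},y^a_k\rangle>(1-1.5r)\|y_k^a\|.$$

**Lemma 3.** There is an absolute constant $c_0>0$ with the following property. For every $b$-bit rule with $b\le c_0nN\log_2\min\{\Gamma,N\}$, there are two secrets such that every plan announced from a blank state has at most $L/12$ hits, whatever the time and the value of $\mu$.

*Proof.* This is a sphere-covering argument. Draw the $2L$ secret vectors independently and uniformly on the sphere, and round them to $\mathbb S$.

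For a unit vector $u$ and $0\le s\le1$, the cap $\{v:\langle v,u\rangle\ge s\}$ lies in the ball of radius $\sqrt{1-s^2}$ about $su$. Surface area is monotone under inclusion of convex bodies, so the cap has probability at most $(1-s^2)^{(m-1)/2}$. Take $s=1-1.6r$. Then

$$1-s^2\le\min\{0.96,\,160/g\}\le g^{-1/200}.$$

Fix the subsystem, its own secret, $t\bmod3L$ and $\mu$. This fixes the announced plan. Its $L$ steps are hits independently, each with probability at most $g^{-(m-1)/400}$. By a union bound, the conclusion fails with probability at most

$$6L\cdot2^b\cdot2^L\,g^{-(m-1)L/4800}.$$

Since $m\ge n/3$ and $g^2\ge\min\{\Gamma,L\}$, this is below 1 for a small absolute $c_0$. ∎

### D. The Lower Bound

Fix these secrets and start both subsystems in their blank states at $t=0$. Suppose that both have been in loop states carrying their secrets up to time $t$. Consider the optimal plan $z$ of either subsystem and its flow $\phi$. We will show that $\alpha=0$. By Lemma 2(a), the next state is then exactly a loop state carrying the secret.

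Labels are vertices of $\Lambda$, so every branch inherits the secret. The partner's presumed display is therefore

$$\hat a_k\tilde v'_{t+k}+O(\varepsilon),\tag{5}$$

where $\hat a_k$ lies between the amplitudes of the go and wait branches at step $k$.

With the terminal state fixed, $J$ is a convex function of $\xi_1,\dots,\xi_L$. Up to a term with gradient $O(\varepsilon)$, it equals

$$\sum_{k=1}^L\Big(\frac{f(h_k)^2}{L}+\|y_k^d-(p_k,0)\|^2+\|y_k^a-\hat a_kv'_{t+k}\|^2\Big),\tag{6}$$

where $p_k$ is the partner's presumed answer. At $t=0$, only the first term is present.

Moving the weight $\alpha$ from the go branch to the wait branch changes $f$ at just one step:

- in phase 0, from $2-\gamma+\alpha$ to $2-\gamma$ at step 2;
- in phase 1, from $1+\alpha$ to $1$ at step 1;
- in phase 2, upward by $3\alpha$ to at most 3 at step 3.

So the first term of (6) falls by at least $2\alpha/L$ in phases 0 and 1, and rises by at most $18\alpha/L$ in phase 2.

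For finite $\Gamma$, the squared distance between the two states is $4/\Gamma+O(\varepsilon^2)$ in phase 0 and $4-o(1)$ in the other phases. Hence, for large $N$ and $t\ge1$,

$$\frac1{3L}\le\eta_t^i\le\frac1L\quad\text{if }t\equiv1\ (\mathrm{mod}\ 3),\qquad\eta_t^i\ge\frac{0.45\,\Gamma}L\quad\text{otherwise}.\tag{7}$$

The radius is thus bounded below independently of $\varepsilon$. If a plan has the required terminal state and violates (1) by $O(\vartheta)$, we can *repair* it by mixing in the presumed plan with weight $O(\vartheta)$. This changes $J$ by $O(\vartheta)$.

**Lemma 4.** Let $\Gamma<\infty$ and let $N$ be large. In phases 0 and 1, $\alpha=0$. Moreover, after phase 1 the new register satisfies

$$1-\langle\ell(v'_{t+k}),\kappa_k\rangle=O(\varepsilon),\qquad s_k\le1-1.3r\tag{8}$$

for every $k\in[2,L-2]$ that is not a hit of the subsystem's own presumed plan.

*Proof.* Replace the go branch by a branch that waits once, with $(\kappa',s')=0$ and the same answers. This is admissible because (3) is then unrestrictive. The index $j=q+l$ at each step is unchanged, so the displays are unchanged too.

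By Lemma 2(b), we obtain a plan whose $x$-coordinates differ from those of $z$ by $O(\alpha\varepsilon)$. After repair, its cost is at most $J(z)-2\alpha/L+O(\alpha\varepsilon)$. Optimality forces $\alpha=0$.

Now consider phase 1. Let $(\kappa^w,s^w)$ be the register entries of the wait branch and $\sigma w_k$ its answers. For $2\le k\le L-2$, replace $(\kappa_k^w,s_k^w)$ by $(\ell(v'_{t+k}),\langle v'_{t+k},w_k\rangle)$. This respects (3) and the phase-1 update, so Lemma 2(b) gives a plan.

Only coordinates scaled by $\varepsilon$ have changed. The squared distances in (1) thus change by $O(\varepsilon^2)$, and the repair costs $O(\varepsilon^2)$. In (5) we have $\hat a_k=a_{k+2}$, so the total change of $J$ is

$$-2\varepsilon\beta\sum_{k=2}^{L-2}a_{k+2}\big(1-\langle\ell(v'_{t+k}),\kappa^w_k\rangle\big)+O(\varepsilon^2).$$

By optimality this is nonnegative. Each bracket is nonnegative and each $a_{k+2}$ is positive, so each bracket is $O(\varepsilon)$. Then (3) gives $s_k^w=\langle v'_{t+k},w_k\rangle+O(\varepsilon)$.

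If $k$ is not a hit, (1) and (7) give

$$\sigma\langle v'_{t+k},w_k\rangle\le(1-1.5r)\sigma+1/L+O(\varepsilon)=(1-1.4r)\sigma+O(\varepsilon).$$

The new register is within $O(\varepsilon)$ of that of the wait branch, and (8) follows. ∎

**Lemma 5.** Let $\Gamma<\infty$ and let $N$ be large. In phase 2, $\alpha=0$.

*Proof.* Any two plans from the current state differ at each step $k\le L$ by at most

$$\sqrt{18/L^2+4\sigma^2}+O(\varepsilon)\le2.1\sigma\le0.42\,\Gamma/L$$

in the $x$-coordinates. By (7), constraint (1) is inactive. We modify $\phi$ in two stages.

*Waiting.* Replace the go branch by a branch that waits once, with $(\kappa'_l,s'_l)$ equal to entry $l+1$ of the go register and $(\kappa'_L,s'_L)=0$. Keep its answers, except that they become zero at steps 1 and 2.

The display at step $k$ grows by $\alpha(a_k-a_{k+3})\tilde v_{t+k}$ and becomes $a_k\tilde v_{t+k}+O(\varepsilon)$. We have $0\le a_k-a_{k+3}\le3\chi_k/L$ and $\|p_k\|\le\sigma+O(\varepsilon)$. So the display terms of (6) rise by at most

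$$\alpha\sum_{k=1}^L(a_k-a_{k+3})\big(4a_k+2\sigma+O(\varepsilon)\big)\le\alpha\big(4+2/\Gamma+o(1)\big).$$

The two lost answers and the term in $f$ add $\alpha\cdot o(1)$. The total rise is at most $(4.02+o(1))\alpha$.

*Improving the answers.* Call $k\in[3,L-3]$ *good* if $k+1$ was not a hit of the subsystem's presumed plan at time $t-1$. The state at that time was blank, so Lemma 3 gives

$$\frac1L\sum_{k\text{ good}}a_{k+3}\ge\frac13-\frac1{12}-o(1)=\frac14-o(1).\tag{9}$$

After the first stage, the register at step 1 has $\kappa_k^+=\kappa_{k+1}$ and $s_k^+\le s_{k+1}+(1-\alpha)r$. The register $(\kappa^w,s^w)$ of the wait branch is within $O(\varepsilon)$ of it. For good $k$, (8) gives $1-s_k^w\ge(\alpha+1/4)r$. Hence

$$\theta:=\frac{\alpha r}{1-s^w_k}\le\min\{1,4\alpha\}.$$

Replace $(w_k,s_k^w)$ by $(1-\theta)(w_k,s^w_k)+\theta(v'_{t+k},1)$. This raises $s_k^+$ by at most $\alpha r$, which the phase-2 update allows. By (8), the only restrictive inequality in (3) is the one for $u=v'_{t+k}$, and its left side is multiplied by $1-\theta$. So the result is again a flow.

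The product $\langle v'_{t+k},w_k\rangle$ rises by $\alpha r+O(\alpha\varepsilon)$. The quantity $\|w_k\|^2$ rises by at most

$$\theta(1-\|w_k\|^2)\le2\theta\big(1-\langle v'_{t+k},w_k\rangle\big)=2\alpha r+O(\alpha\varepsilon).$$

Since $\hat a_k\ge a_{k+3}$ and $\sigma r=10/L$, each good step lowers (6) by at least $20\alpha(a_{k+3}-\sigma)/L-O(\alpha\varepsilon)$. By (9), the total fall is at least $(5-o(1))\alpha$.

The two stages move the flow by $O(\alpha)$ and keep its late branch. Lemma 2(b) now gives a feasible plan of cost at most $J(z)-(0.98-o(1))\alpha+O(\alpha\varepsilon)$. Hence $\alpha=0$. ∎

**Theorem 3.** There are absolute constants $c_0>0$ and $N_0$ such that the following holds. Let $N\ge N_0$, $n\ge100N^2$ and $100\le\Gamma\le\infty$. There is an instance with two subsystems, satisfying Assumption 1, on which no $b$-bit rule with

$$b\le c_0\,nN\log_2\min\{\Gamma,N\}$$

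succeeds. For each such rule there is an initial state in $\mathcal X_0^1\times\mathcal X_0^2$ from which neither subsystem ever enters its terminal set, whatever the values $\mu_t^i$.

*Proof.* Use the instance and initial state above. Loop states lie outside $\mathcal X_f$, so it suffices to show that $\alpha=0$ at all times. For finite $\Gamma$, this follows by induction from Lemmas 4 and 5.

Let $\Gamma=\infty$, so that the outputs are given by (4) and $r=50/\sqrt L$. Every loop state reached is blank. At $t=0$, replacing the go branch by one that waits lowers the cost by at least $2\alpha/L-O(\alpha\varepsilon)$, so $\alpha=0$.

For $t\ge1$, form $\phi'$ by moving the go weight to the wait branch and giving that branch the answers $\sigma_kv'_{t+k}$. The answer of $\phi$ minus that of $\phi'$ is

$$\alpha\sigma_{k+1}(w_k^g-v'_{t+k})+\beta\sigma_k(w^w_k-v'_{t+k})+\alpha(\sigma_{k+1}-\sigma_k)v'_{t+k},\tag{10}$$

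with $w_k^g,w_k^w\in\operatorname{conv}\mathbb S$. All other coordinates differ by $O(\alpha)$.

At $\phi'$, the gradient of $J$ in $y^a_k$ is $-2(\hat a_k-\sigma_k)v'_{t+k}+O(\varepsilon)$. Whenever $\sigma_k$ or $\sigma_{k+1}$ is positive, $\hat a_k-\sigma_k\ge1/L$. Since $\mathbb S$ is a finite set of unit vectors, $v'_{t+k}$ minimizes this linear form over $\operatorname{conv}\mathbb S$ for small $\varepsilon$. The first two terms of (10) therefore have nonnegative inner product with the gradient. By convexity,

$$
\begin{aligned}
J(\phi)-J(\phi')\ge{}&2\alpha\sum_{k=1}^L(\sigma_k-\hat a_k)(\sigma_{k+1}-\sigma_k)\\
&+2\alpha\sum_{k=1}^L\big(2a_k-\langle p_k,v_{t+k}\rangle\big)(a_{k+1}-a_k)-\frac{18\alpha}L-O(\alpha\varepsilon).
\end{aligned}
$$

Both sequences in (4) have increments of size at most $1/L$, and $\sigma_1=\sigma_N=a_N=0$. For $k<\lfloor L/2\rfloor$, we have $|\hat a_k-k/L|\le1/L$, $a_{k+1}-a_k=1/L$ and $\|p_k\|\le\sigma_k+1/L+O(\varepsilon)$. For larger $k$, $p_k=O(\varepsilon)$. Summation by parts gives

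$$J(\phi)-J(\phi')\ge\frac{2\alpha}L\sum_{k<\lfloor L/2\rfloor}\big(\sigma_k-\langle p_k,v_{t+k}\rangle\big)-\frac{C_1\alpha}L\ge\frac{3\alpha r}L\sum_{k\text{ not a hit}}\sigma_k-\frac{C_2\alpha}L,$$

where $C_1,C_2$ are absolute and the hits are those of the partner's presumed plan.

Now $L^{-1}\sum_k\sigma_k=1/16+o(1)$ and $\sigma_k\le1/4$. By Lemma 3, the last sum is at least $(1/24-o(1))L$. Since $r=50/\sqrt L$, we get $J(\phi)-J(\phi')\ge\alpha r/10$ for large $N$. Lemma 2(b) and optimality force $\alpha=0$. ∎

**Remark 2.** Theorem 3 holds for every sequence of values $\mu_t^i$. It therefore covers randomized rules, clocks, messages from the partner, and encoders that see the whole history, provided the total input to $\psi^i$ beyond $x_t^i$ has at most $b$ bits. It counts bits and does not bound the number of exactly stored real numbers.

## V. Conclusions

At the compatibility radius of [1], presumed trajectories need no memory. At 100 times that radius, long horizons and high-dimensional subsystems can require $\Omega(nN)$ bits. For $N\ge N_0$ and $n\ge100N^2$, Theorems 2 and 3 agree within a factor $O(\log N)$ at each fixed $\Gamma\ge100$. When $\Gamma$ is a fixed positive power of $N$, they give $b^*=\Theta(nN\log N)$.

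The example is a worst-case construction: it is ill-conditioned, and its horizon exceeds $10^4$. The range $1<\Gamma<100$, short horizons, and the logarithmic gap at fixed $\Gamma$ remain open.
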